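# Dynamic Programming for Finite Partially Observed Systems Subject to Total Variation Distance Ambiguity: The Minimax Average Cost Is Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** No algorithm approximates the optimal long-run average cost of every finite partially observed Markov control model. We show that the minimax average cost can be approximated to any accuracy once the state transitions are subject to total variation ambiguity of any radius $R>0$. The adversary sees the whole past, the observation channel is known, and no ergodicity or observability is assumed.

First, we prove that, for costs in $[0,1]$, the $n$-stage minimax cost is within $2/R$ of $ng$ for a constant $g$, and that optimal strategies exist. This covers randomized, deterministic and decentralized strategies. For randomized strategies we also show that the average cost dynamic programming equation has a solution, and we treat time-invariant ambiguity. Second, we show that, among balls of computable $\varphi$-divergences, the minimax cost is computable exactly when the balls admit laws that are not absolutely continuous with respect to the nominal law. Finally, for randomized strategies and each fixed rational $R\in(0,2)$, approximation within $\epsilon$ is EXPTIME-complete, and PSPACE-complete if $1/\epsilon$ is given in unary. For $R\le1$ and $\epsilon\le10^{-4}R$, the number of deterministically updated memory states needed for $\epsilon$-optimality is $(|\mathcal U||\mathcal Y|)^{\Theta(1/(R\epsilon))}$ in the worst case, where $\mathcal U$ and $\mathcal Y$ are the control and observation alphabets.

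## 1. Introduction

When the state of a controlled Markov chain is hidden, dynamic programming is applied to its conditional distribution. For discounted costs this yields approximations of any prescribed accuracy. For the long-run average cost it does not. The limit value exists [20], and finite memory suffices to approach it [9], but no algorithm can approximate it [10, 15]. In zero-sum games with signals, even the limit value may fail to exist [25].

The purpose of this paper is to determine how ambiguity in the model changes this situation. A minimax problem contains the nominal problem as the case of radius zero, so one might expect it to be at least as hard. The answer turns on a distinction drawn by Tzortzis, Charalambous and Charalambous [22] in their study of minimax dynamic programming with full state observation. A total variation ball contains laws that leave the support of the nominal law, whereas a relative entropy ball does not. They presented this as a modeling advantage. We prove that, under partial observation, it separates the computable problems from the uncomputable ones.

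Previous positive results on partially observed control over long horizons restrict the model. They assume reachability and detectability [18], filter stability [14], a Doeblin condition [8], revealing observations [2], or posterior determinism [11]. Minimax dynamic programming [12, 16] was extended to partial observations, for finite horizon and discounted costs, in [17, 5]. The fully observed average cost problem under total variation ambiguity is studied in [23]. We know of no earlier algorithm for the minimax average cost that applies to every finite partially observed nominal model.

Our positive results for a time-varying adversary rest on a short estimate, Lemma 3.2. Its closest predecessor is the bound on the oscillation of the fully observed robust value function in [21]. Our version needs no information state, so it also applies to decentralized control. The lower bounds require new constructions. With full observation, total variation ambiguity contracts the oscillation seminorm by the factor $1-R/2$, which suggests an effective horizon of order $R^{-1}\log(1/\epsilon)$. We show that a partially informed controller may have to remember of order $1/(R\epsilon)$ observations.

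Section 1.1 describes the model and the results. Section 2 treats the one-step maximization. Section 3 develops the dynamic programming theory and the algorithms. Section 4 gives the examples that prove the lower bounds.

### 1.1. Discussion on the Main Results

#### 1.1.1. The Partially Observed Markov Control Model

A model consists of the following.

(a) *Alphabets.* Finite sets $\mathcal X$, $\mathcal U$, $\mathcal Y$ of states, controls and observations.

(b) *Nominal transitions.* A stochastic kernel $Q^o(\cdot|x,u)$ on $\mathcal X$.

(c) *Observation channel.* A stochastic kernel $O(\cdot|x)$ on $\mathcal Y$.

(d) *Cost.* A function $f:\mathcal X\times\mathcal U\to[0,1]$.

(e) *Ambiguity.* Compact convex sets $\mathbf B(x,u)$ of laws on $\mathcal X$, with $Q^o(\cdot|x,u)\in\mathbf B(x,u)$.

At time $t=0,1,\dots$ the observation $y_t$ is drawn from $O(\cdot|x_t)$, and then the control $u_t$ from $\pi_t(\cdot|y^t,u^{t-1})$. The adversary, called nature, knows $(x^t,y^t,u^t)$ and selects the law of $x_{t+1}$ in $\mathbf B(x_t,u_t)$. As in [22], the true process need not be Markov. Strategies are randomized unless stated otherwise. For a strategy $\tau$ of nature and an initial law $\nu$, put
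$$
J(\pi,\tau,\nu)=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t<n}f(x_t,u_t),\qquad J^*(\nu)=\inf_\pi\sup_\tau J(\pi,\tau,\nu).
$$
A quantity is *computable* if one algorithm, given rational model data and a rational $\epsilon>0$, approximates it within $\epsilon$. A *controller with $M$ memory states* draws $u_t$ from $p(\cdot|\mu_t,y_t)$ and updates $\mu_{t+1}=\Psi(\mu_t,y_t,u_t)\in\{1,\dots,M\}$, starting from a fixed $\mu_0$.

#### 1.1.2. Average Cost with Total Variation Distance Ambiguity

The main case is
$$
\mathbf B(x,u)=\Big\{Q:\ \sum_z|Q(z)-Q^o(z|x,u)|\le R\Big\},\qquad 0<R\le2. \tag{1.1}
$$
The results are as follows.

1. $J^*(\nu)$ is a computable constant $g$, and the $n$-stage minimax cost is within $2/R$ of $ng$. One strategy has worst-case cost at most $ng+4/R$ for every $n$ (Theorem 3.3).
2. The average cost dynamic programming equation has a concave Lipschitz solution (Theorem 3.4).
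3. If nature must use one fixed kernel, the largest optimal average cost over the ball is computable. It equals the minimax cost against fixed kernels when costs are observed (Theorem 3.7).
4. For balls of a computable $\varphi$-divergence, $J^*$ is computable if and only if $\lim_{s\to\infty}\varphi(s)/s<\infty$ (Corollary 4.2).
5. At every fixed rational $R\in(0,2)$, approximating $g$ is EXPTIME-complete for binary $\epsilon$, PSPACE-complete for unary $1/\epsilon$, and polynomial for fixed $\epsilon$ (Theorems 3.6 and 4.4).
6. An $\epsilon$-optimal controller needs at most $(|\mathcal U||\mathcal Y|)^{\lceil2/(R\epsilon)\rceil}$ memory states, whatever $|\mathcal X|$ is. For $R\le1$ and $\epsilon\le10^{-4}R$, this exponent is optimal up to a universal factor (Theorem 4.5).

## 2. Maximization over the Ambiguity Set

For $v\in\mathbb R^{\mathcal X}$ define
$$
L_{x,u}(v)=\max_{Q\in\mathbf B(x,u)}Q\cdot v .
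$$
This function is monotone, convex and positively homogeneous, and $L_{x,u}(v+c)=L_{x,u}(v)+c$ for constants $c$. The next lemma is a known form of the water-filling solution [22, 13].

**Lemma 2.1.** *Let $P=Q^o(\cdot|x,u)$ and $\rho=R/2$. The ball (1.1) consists of the laws $q+\rho\nu$, where $0\le q\le P$ has mass $1-\rho$ and $\nu$ is any law. Consequently,*
$$
L_{x,u}(v)=\rho\max v+\min_{c\in\mathbb R}\big\{(1-\rho)c+P\cdot(v-c)^+\big\}. \tag{2.1}
$$

*Proof.* We have $\sum|Q-P|=2-2\sum\min(Q,P)$. So $Q$ lies in the ball exactly when some $q\ge 0$ of mass $1-\rho$ lies below both $Q$ and $P$. Maximize separately over $\nu$ and $q$, and dualize the constraint on the mass of $q$. ∎

If $P$ gives mass at least $\rho$ to the minimizers of $v$, then (2.1) becomes $P\cdot v+\rho\operatorname{osc}(v)$, where $\operatorname{osc}(v)=\max v-\min v$. This is the expression in the recursions of [22]. We use instead a lower bound that needs no condition on $P$.

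**Assumption 2.2.** There is $\rho\in(0,1]$ such that, for all $x,z\in\mathcal X$ and $u\in\mathcal U$, some $Q\in\mathbf B(x,u)$ has $Q(z)\ge\rho$.

The balls (1.1) satisfy this with $\rho=R/2$. Taking for $z$ a maximizer of $v$ gives
$$
L_{x,u}(v)\ge\rho\max v+(1-\rho)\min v=\min v+\rho\operatorname{osc}(v). \tag{2.2}
$$

Next, let $\varphi:(0,\infty)\to\mathbb R$ be convex with $\varphi(1)=0$. Set $\varphi(0)=\varphi(0+)$ and $\varphi'(\infty)=\lim_{s\to\infty}\varphi(s)/s$. The $\varphi$-divergence is
$$
D_\varphi(Q\|P)=\sum_{P(z)>0}P(z)\,\varphi\Big(\frac{Q(z)}{P(z)}\Big)+\varphi'(\infty)\sum_{P(z)=0}Q(z),
$$
with $\infty\cdot0=0$. The slope $\varphi'(\infty)$ decides whether a ball can give mass to null states [4]. It is finite for total variation, Hellinger, Jensen–Shannon and reverse relative entropy. It is infinite for relative entropy and Pearson's $\chi^2$. We call the divergence *computable* if $\varphi$ is computable on $(0,\infty)$ and $\varphi'(\infty)$ is computable or infinite.

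**Lemma 2.3.** *Let $\mathbf B(x,u)=\{Q:D_\varphi(Q\|Q^o(\cdot|x,u))\le r\}$ with rational $r>0$. If $\varphi'(\infty)<\infty$, then Assumption 2.2 holds with a rational $\rho$ depending only on $\varphi$ and $r$. If the divergence is also computable, so is $L_{x,u}$.*

*Proof.* Write $P=Q^o(\cdot|x,u)$. Convexity gives $\varphi(s+t)\le\varphi(s)+t\varphi'(\infty)$ for $t\ge0$. Hence
$$
D_\varphi\big((1-\rho)P+\rho\delta_z\,\|\,P\big)\le\varphi(1-\rho)+\rho\varphi'(\infty),
$$
and the right side tends to zero with $\rho$.

If $Q$ is in the ball, then $Q'=(1-\epsilon)Q+\epsilon P$ has divergence at most $(1-\epsilon)r$ and satisfies $Q'\ge\epsilon P$. On the compact set of laws above $\epsilon P$, the divergence is a computable continuous function. A grid search therefore finds a feasible law whose value is within $2\epsilon\operatorname{osc}(v)$ of the maximum. ∎

## 3. Minimax Stochastic Control with Partial Observations

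Assumption 2.2 holds throughout this section.

### 3.1. Minimax Dynamic Programming for Finite Horizon

A *public history* is a word $\omega\in(\mathcal Y\times\mathcal U)^t$. We write $\pi^\omega$ for the continuation of $\pi$ after $\omega$.

**Definition 3.1.** A nonempty class $\Pi$ of strategies is *admissible* if it is closed under pointwise limits, under continuation, and under concatenation. Concatenation means following one strategy for a fixed number of stages and then starting another afresh.

The classes of all randomized and of all deterministic strategies are admissible. So is the class of *decentralized* strategies. In that class $u$ and $y$ have one component per agent, and each agent acts independently on its own past observations and controls.

Fix an admissible class and a discount factor $\alpha\in(0,1]$. Let $v_n^\pi(x)$ be the largest value of $\mathbb E\sum_{t<n}\alpha^tf(x_t,u_t)$ that nature can obtain against $\pi$ from $x_0=x$. Nature faces a fully observed problem with state $(\omega,x)$. Thus $v_0^\pi=0$ and
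$$
v_n^\pi(x)=\sum_{y,u}O(y|x)\pi_0(u|y)\Big\{f(x,u)+\alpha L_{x,u}\big(v_{n-1}^{\pi^{yu}}\big)\Big\}. \tag{3.1}
$$
Define
$$
\underline V_n=\min_{\pi\in\Pi}\min_xv_n^\pi(x),\qquad V_n(\nu)=\min_{\pi\in\Pi}\nu\cdot v_n^\pi,\qquad \overline V_n=\min_{\pi\in\Pi}\max_xv_n^\pi(x).
$$
The minima exist by compactness. The $n$-stage minimax cost is $V_n(\nu)$, and it lies in $[\underline V_n,\overline V_n]$.

**Lemma 3.2.** *For all $n$, $\overline V_n-\underline V_n\le1/\rho$.*

*Proof.* Making any first move and then starting a strategy that attains $\overline V_{n-1}$ gives
$$\overline V_n\le1+\alpha\overline V_{n-1}.$$
Each continuation in (3.1) belongs to $\Pi$. Its cost vector therefore has maximum at least $\overline V_{n-1}$ and minimum at least $\underline V_{n-1}$. By (2.2),
$$
\underline V_n\ge\alpha\big(\rho\overline V_{n-1}+(1-\rho)\underline V_{n-1}\big).
$$
Subtracting gives $\overline V_n-\underline V_n\le1+(1-\rho)(\overline V_{n-1}-\underline V_{n-1})$, and the claim follows by induction. ∎

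### 3.2. Minimax Dynamic Programming for the Average Cost

**Theorem 3.3.** *Let $\Pi$ be admissible and $\alpha=1$. Under Assumption 2.2 there is a constant $g$, depending on $\Pi$, with the following properties.*

1) *For all $n$, $\underline V_n\le ng\le\overline V_n$. Hence $|V_n(\nu)-ng|\le1/\rho$ for all $\nu$.*

2) *Some $\pi^*\in\Pi$ satisfies $v_n^{\pi^*}\le ng+2/\rho$ for all $n$.*

3) *For every $\nu$, $\inf_{\pi\in\Pi}\sup_\tau J(\pi,\tau,\nu)=g$.*

4) *For every $\epsilon>0$, some strategy in $\Pi$ with at most $(|\mathcal U||\mathcal Y|)^{\lceil1/(\rho\epsilon)\rceil}$ memory states has worst-case average cost at most $g+\epsilon$.*

5) *If $\rho$ is known and the $L_{x,u}$ are computable, then $g$ is computable for the randomized, deterministic and decentralized classes.*

*Proof.* 1) Concatenation gives $\overline V_{n+k}\le\overline V_n+\overline V_k$. Induction on $n$ in (3.1) gives
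$$
v_{n+k}^\pi\ge v_n^\pi+\underline V_k\qquad(\pi\in\Pi), \tag{3.2}
$$
so $\underline V_n$ is superadditive. By Fekete's lemma, $\overline V_n/n$ converges to its infimum and $\underline V_n/n$ to its supremum. Lemma 3.2 shows that the two limits agree. Call the limit $g$.

2) Let $\pi^{(N)}$ attain $\overline V_N$. For $n\le N$, (3.2) and part 1 give
$$
v_n^{\pi^{(N)}}\le\overline V_N-\underline V_{N-n}\le ng+2/\rho .
$$
Take for $\pi^*$ a pointwise limit along a subsequence.

3) Part 2 gives the upper bound. For the lower bound, divide time into blocks of lengths $1,2,3,\dots$. In each block, let nature reply optimally to the current continuation of $\pi$. The block of length $k$ has expected cost at least $\underline V_k\ge kg-1/\rho$. So the first $n$ stages cost at least $ng-O(\sqrt n)$.

4) Let $n=\lceil1/(\rho\epsilon)\rceil$, and restart a strategy attaining $\overline V_n$ every $n$ stages. Its average cost is at most $\overline V_n/n\le g+\epsilon$. It stores only a public history of length less than $n$.

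5) By (3.1), $\overline V_n$ is the minimum of a computable Lipschitz function over a finite set or a finite product of simplices. Part 1 bounds the error of $\overline V_n/n$. ∎

From now on $\Pi$ is the class of all randomized strategies. We use the sequence form [24]. A strategy corresponds to weights $r(\omega)\ge0$ with
$$
r(\emptyset)=1,\qquad\sum_ur(\omega yu)=r(\omega)\quad\text{for all }\omega,y, \tag{3.3}
$$
where $r(\omega)$ is the product of the probabilities of the controls in $\omega$. Consider vectors $z_\omega\in\mathbb R^{\mathcal X}$ with $z_\omega=0$ for $|\omega|=n$ and
$$
z_\omega(x)\ge\sum_{y,u}O(y|x)\big\{r(\omega yu)f(x,u)+\alpha L_{x,u}(z_{\omega yu})\big\},\qquad|\omega|<n. \tag{3.4}
$$
By (3.1) and homogeneity, the least solution for given $r$ is $z_\omega=r(\omega)v^{\pi^\omega}_{n-|\omega|}$. The constraints are jointly convex in $(r,z)$. Therefore the set $\mathcal K_n=\{v:v\ge v_n^\pi\text{ for some }\pi\}$ is convex.

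Extend functions of a law $b$ to nonnegative vectors by positive homogeneity, and put $b_y(x)=b(x)O(y|x)$. The dynamic programming operator, whose discounted counterpart appears in [17], is
$$
(\mathcal Th)(b)=\sum_y\min_u\Big\{\sum_xb_y(x)f(x,u)+\max_{Q_x\in\mathbf B(x,u),\ x\in\mathcal X}h\Big(\sum_xb_y(x)Q_x\Big)\Big\}.
$$
It is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm.

**Theorem 3.4.** *Under Assumption 2.2 there is a concave Lipschitz function $h$ on the laws on $\mathcal X$, with $0\le h\le1/\rho$, such that*
$$
g+h=\mathcal Th. \tag{3.5}
$$
*Nature has one strategy that forces an expected $n$-stage cost of at least $ng-1/\rho$, for all $n$ and all $\pi$. The infinite horizon discounted value $V^\alpha$ satisfies $|(1-\alpha)V^\alpha-g|\le(1-\alpha)/\rho$.*

*Proof.* In (3.1) the continuations can be chosen separately for each $(y,u)$. Since $\mathcal K_{n-1}$ is convex, the minimax theorem gives
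$$
\min_{v\in\mathcal K_{n-1}}\sum_xb_y(x)L_{x,u}(v)=\max_{(Q_x)}V_{n-1}\Big(\sum_xb_y(x)Q_x\Big).
$$
Hence $V_n=\mathcal T(\alpha V_{n-1})$.

We next bound the Lipschitz constant of $V_n$. Suppose a continuation has a cost vector $v$ with $\max v>\overline V_{n-1}+\rho^{-2}$. By (2.2) and Lemma 3.2, $L_{x,u}(v)\ge\overline V_{n-1}$ for all $x,u$. Replacing this continuation by a strategy attaining $\overline V_{n-1}$ thus increases no entry of $v_n^\pi$. After all such replacements,
$$
\alpha\underline V_{n-1}\le v_n^\pi\le1+\alpha(\overline V_{n-1}+\rho^{-2}).
$$
So $V_n$ is a minimum of linear functions of oscillation at most $3\rho^{-2}$, uniformly in $n$ and $\alpha$.

For $\alpha<1$, the limit $V^\alpha=\lim_nV_n$ is therefore concave and uniformly Lipschitz, with oscillation at most $1/\rho$. The function $h_\alpha=\alpha(V^\alpha-\min V^\alpha)$ satisfies
$$
\mathcal Th_\alpha=h_\alpha+(1-\alpha)V^\alpha. \tag{3.6}
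$$
Thus $(\mathcal T^nh_\alpha-h_\alpha)/n$ lies between the minimum and the maximum of $(1-\alpha)V^\alpha$. It converges to $g$, because $\mathcal T^n0$ is the undiscounted value. This proves the estimate for $V^\alpha$. Letting $\alpha\uparrow1$ in (3.6), along a subsequence given by the Arzelà–Ascoli theorem, proves (3.5).

Finally, let $b_0=\nu$. Given $(b_t,y_t,u_t)$, nature takes maximizers $(Q_x)$ in (3.5), uses $Q_{x_t}$, and sets $b_{t+1}$ proportional to $\sum_xb_t(x)O(y_t|x)Q_x$. Whatever $\pi$ is, $b_t$ is the law of $x_t$ given $(y^{t-1},u^{t-1})$. By (3.5),
$$\mathbb E[f(x_t,u_t)+h(b_{t+1})]\ge g+\mathbb Eh(b_t).$$
Sum over $t<n$. ∎

### 3.3. Approximation Algorithm

For the balls (1.1), the *approximation problem* is the following. Given a rational model and rationals $R,\lambda,\epsilon$, distinguish $g\le\lambda$ from $g>\lambda+\epsilon$. The next procedure uses promised continuation costs as its state, in the manner of [1].

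**Algorithm 3.5.** Set $\rho=R/2$, $n=\lceil3/(\rho\epsilon)\rceil$, and $v\equiv n(\lambda+\epsilon)$. Repeat the following steps $n$ times, and then accept.

1. Choose existentially a kernel $p(u|y)$ whose entries are multiples of $1/(n^2|\mathcal U|)$, and vectors $v^{yu}\in\{0,1/n,\dots,n\}^{\mathcal X}$.
2. Reject unless $v(x)\ge\sum_{y,u}O(y|x)p(u|y)\{f(x,u)+L_{x,u}(v^{yu})\}$ for every $x$.
3. Choose $(y,u)$ universally, and replace $v$ by $v^{yu}$.

**Theorem 3.6.** *The approximation problem is in EXPTIME. It is in PSPACE if $1/(R\epsilon)$ is polynomially bounded in the input length. For fixed $R$ and $\epsilon$ it is solvable in polynomial time.*

*Proof.* An accepting computation tree defines a strategy with $v_n^\pi\le n(\lambda+\epsilon)$. Then $g\le\overline V_n/n\le\lambda+\epsilon$.

Conversely, suppose $g\le\lambda$. Round a strategy attaining $\overline V_n$ to the grid of step 1. The two strategies can be coupled to disagree with probability at most $1/n^2$ per stage. So the rounded strategy $\pi$ has $v_n^\pi\le\overline V_n+1$.

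With $k$ repetitions left, the algorithm accepts any $v\ge v_k^{\pi'}+k/n$, where $\pi'$ is any strategy on the grid. This follows by induction: take $p=\pi'_0$, and obtain $v^{yu}$ by rounding $v_{k-1}^{(\pi')^{yu}}+(k-1)/n$ upward. Since $\overline V_n+2\le n\lambda+3/\rho\le n(\lambda+\epsilon)$, the algorithm accepts.

By (2.1), each repetition takes polynomial time. The algorithm thus runs in alternating polynomial space, and in alternating polynomial time when $n$ is polynomial. These classes are EXPTIME and PSPACE, respectively [6].

For fixed $n$, (2.1) turns the minimization of $\max z_\emptyset$ subject to (3.3)–(3.4) into a linear program of polynomial size. Its value is $\overline V_n$. ∎

### 3.4. Time-Invariant Ambiguity

Let $\mathcal Q$ be the set of kernels whose rows lie in the balls (1.1), and suppose nature must use one $Q\in\mathcal Q$ at all times. Define
$$
g_s(\nu)=\sup_{Q\in\mathcal Q}\inf_\pi J(\pi,Q,\nu),\qquad D_\alpha=\max_{Q\in\mathcal Q}\max_{\nu'}\min_\pi\,(1-\alpha)\,\mathbb E^{Q}_{\nu'}\sum_{t\ge0}\alpha^tf(x_t,u_t).
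$$
The number $D_\alpha$ is computable, by truncating the sum and discretizing $Q$, $\nu'$ and $\pi$. We say that *costs are observed* if there is a function $\tilde f$ with $f(x,u)=\tilde f(y,u)$ whenever $O(y|x)>0$.

**Theorem 3.7.** *For every $\nu$ and every $\alpha\in(1-R/2,1)$,*
$$
0\le D_\alpha-g_s(\nu)\le\sqrt{(1-\alpha)/R}.
$$
*Hence $g_s$ is computable and independent of $\nu$. If costs are observed, then $\inf_\pi\sup_{Q\in\mathcal Q}J(\pi,Q,\nu)=g_s$.*

*Proof.* Put $\eta=1-\alpha$ and $\rho=R/2$, so that $\eta<\rho$.

*Upper bound on $g_s$.* Fix $Q$. The discounted cost vectors form a compact convex set. By the minimax theorem, one strategy has discounted cost at most $D_\alpha/\eta$ from every state. Restart it independently with probability $\eta$ at each stage. By Kuhn's theorem this is equivalent to a strategy in $\Pi$. Each run costs at most $D_\alpha/\eta$ in expectation. So, from every state,
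$$
\mathbb E\sum_{t<n}f(x_t,u_t)\le nD_\alpha+1/\eta. \tag{3.7}
$$

*Lower bound on $g_s$.* Let $(Q,\nu^*)$ attain $D_\alpha$. By Lemma 2.1, $Q=(1-\rho)Q^1+\rho Q^2$ for kernels $Q^1,Q^2$ with $(1-\rho)Q^1\le Q^o$. The kernel
$$
\widetilde Q=(1-\rho)Q^1+(\rho-\eta)Q^2+\eta\nu^*
$$
also lies in $\mathcal Q$. It equals $\alpha Q'+\eta\nu^*$, where $Q'=(1-\rho')Q^1+\rho'Q^2$ and $\rho'=(\rho-\eta)/\alpha$.

The kernels $Q$ and $Q'$ differ only in the bias of the independent coins that select $Q^1$ or $Q^2$. They coincide if $\rho=1$. Otherwise the relative entropy of one coin is at most
$$
\frac{(\rho-\rho')^2}{\rho(1-\rho)}=\frac{\eta^2(1-\rho)}{\alpha^2\rho}\le\frac{\eta^2}{\alpha\rho}.
$$
By Pinsker's inequality, under any strategy the expected costs at time $t$ differ by at most $\sqrt{t\eta^2/(\alpha R)}$. Also $\sum_t\eta\alpha^t\sqrt t\le\sqrt{\alpha/\eta}$. So every strategy has discounted cost at least $(D_\alpha-\sqrt{\eta/R})/\eta$ under $Q'$ from $\nu^*$.

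Under $\widetilde Q$, the state is redrawn from $\nu^*$ with probability $\eta$ at each stage and otherwise follows $Q'$. Given the past, the expected cost from one redraw to the next is a discounted cost of the kind just bounded. Summing over redraws gives $J(\pi,\widetilde Q,\nu)\ge D_\alpha-\sqrt{\eta/R}$ for all $\pi$ and $\nu$.

*Observed costs.* Fix $\delta>0$ and $n>1/(\eta\delta)$. By (3.7) and compactness of $\mathcal Q$, there is a finite list of strategies such that, for each $Q\in\mathcal Q$, one of them has $n$-stage cost at most $n(D_\alpha+\delta)$ from every state.

Play in blocks of length $n$. The score of a listed strategy is the sum, over the blocks in which it was used, of the realized cost minus $n(D_\alpha+\delta)$. In each block use a strategy of least score.

The score of the strategy suited to the true $Q$ is a supermartingale with bounded increments. Its maximum over $k$ blocks therefore has expectation $O(\sqrt k)$. No score exceeds this maximum by more than $n$. Summing the scores shows that the average cost is at most $D_\alpha+\delta$. Let $\delta\downarrow0$ and $\alpha\uparrow1$. The reverse inequality is weak duality. ∎

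## 4. Examples

### 4.1. Absolutely Continuous Ambiguity

We use the following theorem [10, 15]. Given a probabilistic finite automaton with rational transition probabilities, let $\operatorname{val}$ be the supremum of the acceptance probabilities of finite words. No algorithm distinguishes $\operatorname{val}>7/8$ from $\operatorname{val}\le1/8$.

This does not directly cover a positive radius, since nature could disturb the automaton. We prevent that with a jointly controlled lottery [3, 7].

**Theorem 4.1.** *Fix any rule that assigns to each nominal law $P$ an ambiguity set containing $P$ and consisting of laws absolutely continuous with respect to $P$. Then no algorithm approximates $J^*(\nu)$ within $1/4$. This holds for randomized and for deterministic strategies, and also when nature is time-invariant.*

*Proof.* Let $D$ be a common denominator of the transition probabilities of an automaton. Write its transition from state $s$ on letter $a$ as $\Delta(s,a,r)$, with $r$ uniform in $\mathbb Z_D$.

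The model has states $s$ and $(s,r)$, and two absorbing states $\mathsf{acc}$ and $\mathsf{rej}$. It starts at the initial state of the automaton. The nominal transitions are as follows.

- From $s$, the state moves to $(s,r)$ with $r$ uniform, whatever the control.
- From $(s,r)$, the control $(a,k)$, with $k\in\mathbb Z_D$, leads to $\Delta(s,a,r+k)$.
- From $(s,r)$, the control $\mathsf{stop}$ leads to $\mathsf{acc}$ if $s$ is final, and to $\mathsf{rej}$ otherwise.

The cost is $0$ at $\mathsf{acc}$ and $1$ elsewhere. The observation consists of the cost and an independent uniform element of $\mathbb Z_D$.

Nature can alter only the law of $r$. Let the controller spell a fixed word, copying each $k$ from the current observation, and then stop. Since $k$ is drawn after $r$, the sums $r+k$ are independent and uniform whatever nature does. Hence $J^*\le1-\operatorname{val}$.

If nature uses the nominal law, the controls up to stopping are independent of all the variables $r$. Given those controls, the sums $r+k$ are again independent and uniform. So $\mathsf{acc}$ is reached with probability at most $\operatorname{val}$. Thus $J^*=1-\operatorname{val}$. ∎

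Lemma 2.3, Theorem 3.3 and Theorem 4.1 give the classification.

**Corollary 4.2.** *Fix a computable $\varphi$-divergence and a positive rational radius. For randomized or deterministic strategies, the minimax average cost of finite partially observed models is computable if and only if $\varphi'(\infty)<\infty$.*

### 4.2. Hardness at a Fixed Radius

The remaining examples use the balls (1.1), with $\rho=R/2$ and $\gamma=1-\rho$. In both, the observation is a function of the state. We allow costs of either sign and rescale them to $[0,1]$ at the end.

Nature can corrupt anything stored in the state. We therefore make the controller store information in the probabilities of its own controls, and let nature test these probabilities for consistency. The next lemma will show that a consistent controller loses nothing.

**Lemma 4.3.** *Let $\pi$ be a strategy and $\Phi(\omega,x)\le0$ a bounded function. Suppose that*
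$$
\Phi(\omega,x)\ge\sum_{y,u}O(y|x)\pi(u|\omega,y)\Big\{f(x,u)+\gamma\max_{x':\,Q^o(x'|x,u)>0}\Phi(\omega yu,x')\Big\}
$$
*for all $x$ and all $\omega$ whose controls have positive probability under $\pi$. Then $g\le0$.*

*Proof.* Every law in the ball gives mass at least $\gamma$ to the nominal support. Since $\Phi\le0$, it follows that $\mathbb E[f(x_t,u_t)+\Phi(\omega_{t+1},x_{t+1})]\le\mathbb E\Phi(\omega_t,x_t)$ for every strategy of nature. Sum over $t$. ∎

**Theorem 4.4.** *For each fixed rational $R\in(0,2)$, the approximation problem for randomized strategies is EXPTIME-hard. It is PSPACE-hard when $1/\epsilon$ is given in unary. Both statements hold with deterministic nominal transitions.*

*Proof.* Take an alternating Turing machine and an input on which it uses polynomial space and halts within $K$ steps on every branch. Each step is selected by one bit, and halting configurations repeat. Acceptance is EXPTIME-hard for exponential $K$ and PSPACE-hard for polynomial $K$ [6].

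*Automata.* We monitor the tape cell by cell, as in [19]. In each round the controller announces $a\in A$, consisting of a machine state, a head position, a scanned symbol and a bit. An opponent supplies a second bit. The controller's bit selects the step if the announced state is existential. Otherwise the opponent's bit does.

One automaton stores the machine state and head position, and one further automaton stores each tape cell. Each updates its content according to the announced step. It enters a *bad* state if the announcement contradicts its content. Rejecting machine states also count as bad.

Let $S_1,\dots,S_N$ be the disjoint state sets of these automata, and $S$ their union. Add a letter $\bot$ that changes nothing and a letter $\#$ that returns every automaton to its initial state. With $\mathcal Y=\{0,1,\bot,\#\}$ we obtain a map $\Delta:S\times A\times\mathcal Y\to S$ that preserves each $S_j$.

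Controls are pairs $u_t=(a_t,s_t)\in A\times S$. Let $c_0\subset S$ be the set of initial states, and put $c_{t+1}=\Delta(c_t,a_t,y_{t+1})$. The set $c_t$ has one element in each $S_j$. It is determined by $\mathcal F_t=\sigma(y^t,u^{t-1})$.

*The model.* A *test* is a triple $\theta=(y',\phi,\psi)$, where $y'\in\mathcal Y$, $\phi$ is a function of a control $u=(a,s)$, and $\psi$ is a function of $u$ and the next control $u'=(a',s')$. For each $y'$ we include:

- the null test, with $\phi=\psi=0$;
- for each $(\bar a,\bar s)\in A\times S$, the transport test, with $\phi=\mathbf 1\{a=\bar a,\ \Delta(s,a,y')=\bar s\}$ and $\psi=\mathbf 1\{a=\bar a,\ s'=\bar s\}$;
- for each $j$, the safety test, with $\phi=1/N$ and $\psi=\mathbf 1\{s\in S_j,\ s\text{ not bad}\}$.

The observation is the first coordinate of the state. For $\theta=(y',\phi,\psi)$, the model is given by the table. Its size is polynomial.

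| State | Control | Cost | Nominal next state |
|---|---|---|---|
| $(y,\theta)$ | $u$ | $\gamma\phi(u)$ | $(y',\theta,u)$ |
| $(y,\theta,u)$ | $u'$ | $-\psi(u,u')$ | $(\bot,\mathsf{idle})$ |
| $(y,\mathsf{idle})$ | any | $0$ | $(\bot,\mathsf{idle})$ |

Given $\mathcal F_t$, the *gain* of $\theta$ is the expectation of $\phi(u_t)-\psi(u_t,u_{t+1})$ when the controller is shown $y_{t+1}=y'$.

*If the machine accepts.* Let the controller announce truthfully, choose accepting successors by a fixed rule, and draw $s_t$ uniformly from $c_t$. For every observation sequence, $c_t$ encodes a configuration from which the machine accepts, so it has no bad element. Both $\Delta(s_t,a_t,y_{t+1})$ and $s_{t+1}$ are uniform on $c_{t+1}$. Hence every test has gain zero.

Apply Lemma 4.3, with $\Phi$ equal to the expected cost at the states $(y,\theta,u)$ and to zero elsewhere. This gives $g\le0$.

*If the machine rejects.* The opponent has a rule $b(c)\in\{0,1\}$ that produces a bad state within $K$ rounds, whatever is announced. Put $b(c)=\#$ when $c$ has a bad element. Fix $\pi$, and let $G_t(y')\ge0$ be the largest gain among the tests with letter $y'$.

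Start at $(\bot,\mathsf{idle})$. At each transition, nature keeps the observation $y_t$ of the nominal next state. With probability $\rho$, independently of the past, it replaces that state by $(y_t,\theta)$. The letter of $\theta$ is $\bot$ or $b(c_t)$ with equal probabilities, and $\theta$ has the largest gain for that letter. This is allowed by Lemma 2.1.

For $t\ge1$, given $\mathcal F_t$ and $u_t$, the observation $y_{t+1}$ equals $b(c_t)$ with probability $\rho/2$ and $\bot$ otherwise. A test reaches its second stage with probability $\gamma$, independently of the controls. The expected cost of tests started at time $t$ is therefore
$$
\tfrac12\rho\gamma\,\eta_t,\qquad\text{where }\ \eta_t=\mathbb E\big[G_t(\bot)+G_t(b(c_t))\big]. \tag{4.1}
$$

Let $p_t=\mathbb P(s_t\in c_t|\mathcal F_t)$. Sum the transport tests with letter $y'$ over $\bar a\in A$ and $\bar s\in\Delta(c_t,\bar a,y')$. The functions $\psi$ sum to $\mathbf 1\{s_{t+1}\in c_{t+1}\}$. The functions $\phi$ sum to at least $\mathbf 1\{s_t\in c_t\}$, and to $1$ if $y'=\#$. Thus
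$$
\mathbb E[p_{t+1}|\mathcal F_t,\,y_{t+1}=y']\ge p_t+\mathbf 1\{y'=\#\}(1-p_t)-|A|N\,G_t(y').
$$
If $y_{t+1}=\#$, the element of $c_t$ in some $S_j$ is bad. The safety test for $j$ then gives $1-p_t\ge1/N-G_t(\#)$. Consequently,
$$
\mathbb Ep_{t+1}\ge\mathbb Ep_t+\frac{\mathbb P(y_{t+1}=\#)}N-2|A|N\eta_t. \tag{4.2}
$$

Letters other than $\bot$ occur at rate $\rho/2$, and among any $K+1$ successive such letters one is $\#$. Average (4.2) over $t$, use $0\le p_t\le1$, and apply (4.1). Since $\pi$ was arbitrary,
$$
g\ge\frac{\rho^2\gamma}{8|A|N^2(K+1)}.
$$
This gap has polynomial bit length, and it is inverse polynomial when $K$ is polynomial. Replacing $f$ by $(f+1)/2$ completes both reductions. ∎

### 4.3. Memory of Nearly Optimal Controllers

**Theorem 4.5.** *There is a universal constant $c>0$ with the following property. For all $0<R\le1$ and $0<\epsilon\le10^{-4}R$, there are models with arbitrarily large $|\mathcal Y|$ in which every controller with worst-case average cost at most $g+\epsilon$ has at least*
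$$
(|\mathcal U||\mathcal Y|)^{c/(R\epsilon)}
$$
*memory states. Memory is updated deterministically, as in Section 1.1.1.*

*Proof.* Put
$$
m=\lceil1/\rho\rceil,\qquad\beta=\gamma^m,\qquad\ell=\Big\lfloor\frac1{50R\epsilon}\Big\rfloor,\qquad\zeta=\beta(1-\beta)\frac m\ell .
$$
Then $1/8\le\beta\le1/e$, $m\le3/R$ and $\ell\ge128/R^2$. In particular $\beta(1-\beta)\ge7/64$, $m/\ell\le1/16$ and $\zeta/\rho\le1$. Let $d\ge\ell$ and $[d]=\{1,\dots,d\}$.

*The model.* A state is a triple $(z,a,I)$, consisting of a delay line $z=(z_0,\dots,z_{\ell-1})\in[d]^\ell$, an age $a\in\{0,\dots,2m\}$, and a set $I\subset\{0,\dots,\ell-1\}$. The observation is $z_0$. The nominal transition draws $z'_0$ uniformly and sets
$$z'_{i+1}=z_i,\qquad a'=\min(a+1,2m),\qquad I'=\emptyset .$$

A control is a pair $(i,s)$, read as the claim that $z_i=s$. Put
$$
\chi=\mathbf 1\{z_i=s\},\qquad w(i)=(1-i/\ell)^+,\qquad W=\frac1\ell\sum_{i<m}w(i).
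$$
The cost, which lies in $[-2,2]$, is
$$
f=\frac\zeta\rho\Big(\mathbf 1\{i\in I\}-\frac{|I|}\ell\Big)+
\begin{cases}
\beta\,\big(w(i+m)\chi+W\big),&a<m,\\
-w(i)\chi,&m\le a<2m,\\
0,&a=2m.
\end{cases}
$$

*A controller with long memory.* Draw $i$ uniformly and claim $s=y_{t-i}$, with $y_j=1$ for $j<0$. The first term of $f$ then has mean zero.

Let $e_i=\mathbf 1\{z_i=y_{t-i}\}$ and $F(e)=\ell^{-1}\sum_iw(i)e_i\ge0$. Every nominal transition shifts $e$ and inserts a $1$, whatever the new symbol is. Write $e^{(k)}$ for the result of $k$ such shifts. The expected cost is $\beta F(e^{(m)})$ if $a<m$, it is $-F(e)$ if $m\le a<2m$, and it is zero if $a=2m$.

Let $\Phi$ be the $\gamma$-discounted sum of these expected costs along the nominal evolution of $(e,a)$, which is deterministic. A positive term $\gamma^k\beta F(e^{(k+m)})$ is cancelled by the term $m$ steps later. So $\Phi\le0$ at every state. Moreover, $\Phi$ satisfies the condition of Lemma 4.3 with equality. Hence $g\le0$.

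*A controller with short memory.* Consider a controller with $M\le d^{\ell/64}$ memory states. Let $I(\mu,y)$ be the set of indices whose marginal probability under $p(\cdot|\mu,y)$ exceeds $4/\ell$. Then $|I(\mu,y)|\le\ell/4$.

Nature always updates $z$ nominally. With probability $\rho$, by an independent coin, it also sets the new age to $0$ and the new set to $I_t=I(\mu_t,y_t)$. It can do so because $\mu_t$ is determined by the public history.

The observations and controls are independent of these coins. For $t\ge\ell$, the delay line is uniform on $[d]^\ell$, and
$$\mathbb P(a<m)=1-\beta,\qquad\mathbb P(m\le a<2m)=\beta(1-\beta).$$
Using $w(i)-w(i+m)\le m/\ell$ and $W\ge\frac{15}{16}m/\ell$, we obtain
$$
\mathbb Ef\ge\zeta\Big(\mathbb P(i\in I_t)-\frac14+\frac{15}{16}-\mathbb P(\chi=1)\Big)\ge\zeta\Big(\frac{11}{16}-\mathbb P(\chi=1,\ i\notin I_t)\Big). \tag{4.3}
$$

For a fixed pair $(\mu,y)$ and uniform $z$, consider
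$$
Z_{\mu,y}=\frac\ell4\sum_{i\notin I(\mu,y)}p(i,z_i|\mu,y).
$$
This is a sum of independent variables in $[0,1]$, with mean at most $\ell/(4d)$. By the Chernoff bound and $d\ge128$,
$$
\mathbb P(Z_{\mu,y}\ge\ell/16)\le(4e/d)^{\ell/16}\le d^{-\ell/32}.
$$
There are $Md$ pairs, and $Md\cdot d^{-\ell/32}\le1/d\le1/16$. A union bound gives
$$
\mathbb P(\chi=1,\ i\notin I_t)=\frac4\ell\,\mathbb EZ_{\mu_t,y_t}\le\frac14+\frac1{16}.
$$
By (4.3), the average cost is at least $3\zeta/8$.

After replacing $f$ by $(f+2)/4$, this controller exceeds $g$ by at least
$$
\frac{3\zeta}{32}\ge\frac{21}{2048\,\rho\ell}>\frac1{50R\ell}\ge\epsilon .
$$
An $\epsilon$-optimal controller therefore has more than $d^{\ell/64}$ memory states. Since $|\mathcal U||\mathcal Y|=\ell d^2\le d^3$ and $\ell\ge1/(100R\epsilon)$, the theorem holds with $c=1/19200$. ∎

## 5. Conclusions

Under total variation ambiguity of any positive radius, every finite partially observed model has a computable minimax average cost, an optimal strategy, and a solvable dynamic programming equation. Among balls of computable $\varphi$-divergences, computability holds exactly when nature may leave the nominal support. For randomized strategies, the complexity bounds and the memory exponent are sharp in the ranges stated in Theorems 4.4 and 4.5.

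The constant $g$ is not an approximation of the nominal average cost. For example, a costly absorbing state that the nominal model never reaches can determine $g$ at every $R>0$. Two questions remain open here. One is whether the minimax cost against a fixed unknown kernel is computable when costs are not observed. The other is whether memory updated by private randomization can evade Theorem 4.5.
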